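# The Price of Misspecified Groups in Network Granger Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group penalties improve the estimation of Granger causal networks when the grouping of the nodes is known. We determine how much of the improvement survives when the supplied grouping is wrong. Consider a Gaussian panel vector autoregression observed at a fixed number of time points, with bounded coefficient rows and a design covariance whose eigenvalues are bounded below. Its $p$ nodes form $G$ groups of size $k\ge(\log p)^2$, each node depends on $s\le G/2$ lagged groups, and up to $m$ members of each group are misassigned. We show that the critical number of panels has order
$$N=sk+sm\,\frac{\log(G/s)}{\log k}.$$
With $n\ge CN$ panels, an exhaustive search attains the known-group rate $sk/n$ for the squared error per row. With $n\le cN$, the minimax risk is bounded away from zero. When the second term of $N$ dominates and both $s$ and $\log p$ are $k^{o(1)}$, the transition is sharp, at $2sm\log(G/s)/\log k$. Estimators that fit each equation separately cannot obtain the divisor $\log k$.

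## 1 Introduction

We study the estimation of a directed network from panel time course data when the nodes form groups, but the analyst's list of those groups contains mistakes. Genes may be assigned to the wrong pathway, for example, or firms to the wrong sector. In a network Granger causal (NGC) model the data follow a vector autoregression (VAR),
$$X^t=A^1X^{t-1}+\dots+A^dX^{t-d}+\epsilon^t,\qquad X^t\in\mathbb R^p, \tag{1}$$
and the edges are the nonzero entries of $A^1,\dots,A^d$.

Basu, Shojaie and Michailidis [2012] estimate this model from $n$ short replicates by solving $p$ group lasso problems with a common design. If each node depends on $s$ groups of size $k$ out of $G$, their squared error per row has order $s(k+\log G)/n$. They use thresholding to handle groups that contain irrelevant members, and they observe that severe misspecification can make the group lasso bound worse than the lasso bound. This leaves open how much misspecification the best estimator can tolerate.

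For a single regression, the value of correct groups is well understood [Huang and Zhang, 2010; Lounici et al., 2011], as is the effect of zeros within groups [Cai, Zhang and Zhou, 2022]. An NGC model has more structure, because one partition serves all $p$ equations. The equations can therefore be used together to repair it. Shervashidze and Bach [2015] give a method for learning groups from many regressions.

A count of parameters suggests that the repair is free. A partition is described by $p\log G$ nats, while the network has $psk$ coefficients. For in-sample prediction, such counts are justified by the theory of structured linear models [Gao, van der Vaart and Zhou, 2020].

For estimating the network, this suggestion is false. All equations see the past through the same $n$ design vectors. Equations with the same coefficients reduce the noise in those $n$ measurements, but add no new ones. The relevant precedents are therefore sparse regression with very few observations [Verzelen, 2012] and channel capacity bounds for support recovery [Wang, Wainwright and Ramchandran, 2010; Jin and Rao, 2013; Reeves, Xu and Zadik, 2019]. Those works treat one unknown support at a prescribed noise level. Here the supports vary across equations, and the effective noise level must itself be determined.

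Suppose that at most $m$ members of each group are misassigned, that $k\ge(\log p)^2$, and that the model lies in the class defined in Section 2. Our contributions are as follows.

(i) We give a joint estimator that attains the known-group rate once $n\gtrsim sk+sm\log(G/s)/\log k$. It uses exhaustive search.

(ii) We prove a matching lower bound, and identify the leading constant when the second term dominates and $s$ and $\log p$ are $k^{o(1)}$. For large $s$, the proof constructs sparse coefficients that imitate a common shock, which averaging over equations cannot remove.

(iii) We show that every estimator that treats the equations separately has risk at least of order $\min\{1,s(k+m\log(G/s))/n\}$, provided $G/s$ exceeds an absolute constant.

## 2 Model and Framework

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $Z^+$ for the pseudoinverse of $Z$. A standard Gaussian matrix has independent $N(0,1)$ entries. The constants $c,C>0$ are absolute unless stated otherwise.

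We observe $n$ independent copies of $X^1,\dots,X^T$ from a stable, stationary model (1) of unknown order $d\le T-1$. After rescaling, $\epsilon^t\sim N(0,I)$. Put $p=Gk$, $\bar p=(T-1)p$ and $\bar G=(T-1)G$. Let $\beta_i'$ be row $i$ of $A=[A^1:\dots:A^{T-1}]$. The observations of node $i$ at time $T$ satisfy
$$Y_i=\mathbf X\beta_i+e_i,\qquad i=1,\dots,p.$$
Here the $n\times\bar p$ design $\mathbf X$ contains the earlier observations and has independent $N(0,\Sigma)$ rows. The vectors $e_i\sim N(0,I_n)$ are independent of one another and of $\mathbf X$.

**Misassigned groups.** The analyst is given a partition $\mathcal G_1,\dots,\mathcal G_G$ into groups of size $k$. Fix integers $0\le m\le k$ and $1\le s\le G$. A partition $\mathcal H_1,\dots,\mathcal H_G$ is *admissible* if
$$|\mathcal H_g|=k,\qquad|\mathcal H_g\setminus\mathcal G_g|\le m\qquad\text{for every }g.$$
Thus $m=0$ means that the groups are known, and $m=k$ means that only their size is known.

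A partition divides the columns of $\mathbf X$ into $\bar G$ lagged groups. A *pattern* is a list $\mathbf S=(S_1,\dots,S_p)$ in which every $S_i$ is a union of $s$ lagged groups of the same admissible partition.

For $\kappa\ge1$, let $\mathcal A$ be the class of stable models for which $\operatorname{supp}(\beta_i)\subseteq S_i$ for some pattern, and
$$\max_i\|\beta_i\|\le1,\qquad\Lambda_{\min}(\Sigma)\ge1/\kappa .$$
Active groups may contain zero coefficients. The eigenvalue condition is automatic when $T=2$. The risk of an estimator and the minimax risk are
$$R(\hat A)=\sup_{A\in\mathcal A}\frac1p\,\mathbb E\|\hat A-A\|_F^2,\qquad R^*=\inf_{\hat A}R(\hat A).$$
The zero estimator shows that $R^*\le1$.

An estimator is *equationwise* if its $i$th row is a function of $(\mathbf X,Y_i)$. Examples are the lasso, the sparse group lasso, and the regular, adaptive and thresholded estimates of Basu et al., when their tuning is deterministic or chosen separately for each equation.

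**Joint NGC estimates.** Let $\hat\beta_i(U)$ be the least squares fit of $Y_i$ on the columns $U$, padded with zeros. Define
$$D(\mathbf S)^2=\max_{\mathbf S'}\sum_{i=1}^p\big\|\hat\beta_i(S_i\cup S_i')-\hat\beta_i(S_i)\big\|^2,$$
where the maximum is over patterns. Let $\hat{\mathbf S}$ minimize $D$ over patterns. The *joint estimate* has rows $\hat\beta_i(\hat S_i)$. It uses $s$, $m$ and the supplied groups, but not $\kappa$, $d$ or the noise variance.

The idea of checking a support against its enlargements comes from Misra, Vuffray and Lokhov [2020]. Here all enlargements must come from one partition, so the cost of searching over partitions is shared among the equations.

## 3 Estimation Error of Joint NGC Estimates

The first result is non-asymptotic. All proofs are in the appendices.

**Theorem 3.1.** *If $k\ge\max\{2,\log\bar p\}$ and $n\ge8sk$, the joint estimate satisfies*
$$R(\hat A)\le C\kappa\,\frac sn\left\{k+\log(e\bar G)\Big(\frac{\bar G}{s}\Big)^{2sm/(n-2sk)}\right\}. \tag{2}$$

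**Remark.** For $m=0$ this is the group lasso rate. The exponential factor is of the kind found by Verzelen [2012], and arises because some candidate supports have nearly singular designs. Each such design has only a few small singular values. For this reason the factor multiplies $\log(e\bar G)$ and leaves the term $k$ untouched. It can grow to $k/\log(e\bar G)$ without changing the rate, which produces the divisor $\log k$ in the critical sample size.

**The role of cross-sectional dependence.** Basu et al. [2012, Proposition 3.2] control $\Lambda_{\min}(\Sigma)$ and the norms of the diagonal group blocks of $\Sigma$. They do not require a bound on $\Lambda_{\max}(\Sigma)$. The next proposition shows that, with this further bound, the parameter count of Section 1 does give a valid rate. Its proof combines a standard prediction bound with a covering argument.

**Proposition 3.2.** *Suppose $A\in\mathcal A$ and $\Lambda_{\max}(\Sigma)\le\kappa$. Let $\tilde A$ minimize the total residual sum of squares over matrices that are supported on a pattern and have spectral norm at most $\kappa$. For every $n$ and $m$, with probability at least $1-2e^{-p}$,*
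$$\frac1p\|\tilde A-A\|_F^2\le C\kappa^4\,\frac{s(k+\log\bar G)}{n}.$$

The networks in which misassignment is costly must therefore have strong cross-sectional dependence. We now show that such networks exist even when the diagonal group blocks are bounded.

## 4 Lower Bounds and the Critical Sample Size

Part (a) below is the usual known-group bound, adapted to the panel model. Part (b) is the main lower bound.

**Theorem 4.1.**

*(a) If $G\ge2s$, then $R^*\ge\frac1{48}\min\{1,sk/(nT)\}$.*

*(b) Fix $T\ge2$ and $\varepsilon\in(0,1)$. Suppose $p\ge p_0(\varepsilon,T)$, $k\ge(\log p)^2$ and $G\ge sk^2$. If*
$$n\le2(1-\varepsilon)\,\frac{sm\log(G/s)}{\log v},\qquad v=\min\{sk,\;k^2(\log p)^{12}\}, \tag{3}$$
*then $R^*\ge\varepsilon/50$. This remains true over the models with $\Sigma\succeq I$ whose diagonal group blocks have norm at most $2$.*

*(c) If $G\ge6e^8s$, every equationwise estimator satisfies*
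$$R(\hat A)\ge c\min\{1,\;sm\log(G/s)/n\}.$$

**Remark.** The two terms in $v$ come from two constructions. In the first, clusters of $sk$ nodes depend on the same combination of $sm$ misassigned variables. Identifying those variables takes about $sm\log(G/s)$ nats. Averaging over a cluster gives a signal-to-noise ratio of order $sk$, so each panel supplies about $\frac12\log(sk)$ nats.

This argument is too weak when $s$ is much larger than any power of $k$. The second construction adds weak random edges to each row. Their law is chosen so that, once the innovations are added, they are almost indistinguishable from a Gaussian shock common to the cluster. This caps the effective signal-to-noise ratio at $k^2(\log p)^{12}$, however large the cluster is.

Together, the upper and lower bounds give the following.

**Theorem 4.2.** *Fix $T\ge2$ and $\kappa\ge1$. Suppose $k\ge(\log p)^2$, $G\ge2s$, and $p$ is sufficiently large. Put*
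$$N=sk+\frac{sm\log(G/s)}{\log k},\qquad n_*=\frac{2sm\log(G/s)}{\log k}.$$

*(i) With constants depending only on $T$ and $\kappa$,*
$$R^*\asymp1\quad\text{if }n\le cN,\qquad\qquad R^*\asymp\frac{sk}{n}\quad\text{if }n\ge CN.$$

*(ii) Let $p\to\infty$ with $\log k/\log\log p\to\infty$ and $n_*/(sk)\to\infty$, and fix $\varepsilon\in(0,1)$.*

- *If $n\ge(1+\varepsilon)n_*$, then $R^*\asymp sk/n\to0$.*
- *If $n\le(1-\varepsilon)n_*/2$, then $\liminf R^*>0$.*
- *If $\log s=o(\log k)$ and $n\le(1-\varepsilon)n_*$, then $\liminf R^*>0$.*

**Remark.** Under these assumptions, misassignment leaves the order of the sample complexity unchanged exactly when $m\lesssim k\log k/\log(G/s)$. For entirely unknown groups ($m=k$) and $s\le\sqrt G$,
$$N\asymp sk\,\frac{\log p}{\log k}.$$
Knowing the groups is then worth a factor $\log p/\log k$ in sample size. This factor is bounded when $k$ is a power of $p$. It has order $\log p/\log\log p$ when $k$ is a power of $\log p$.

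When $N\gg sk$, the risk falls from a constant to $o(1)$ as $n$ changes by a constant factor. Past that point, knowing the groups no longer improves the rate. Equationwise estimators, by contrast, pay $sm\log(G/s)/n$ at all large sample sizes.

## 5 Discussion

For groups of size at least $(\log p)^2$, the rate of Basu, Shojaie and Michailidis extends to arbitrarily misassigned groups. The extension can require fitting the equations jointly, and it needs a sample size of order $N$, which can be much larger than $sk$.

Three questions remain. We do not know whether a polynomial-time method attains $N$. For general $s$, Theorem 4.2(ii) locates the threshold only between $n_*/2$ and $n_*$. Finally, our least favorable networks have order $d=T-1$, and the constant may change when $d$ is known to be smaller.

## Appendix A: Auxiliary Lemmas

We use four standard facts. In (F2) and (F3), $Z$ is an $n\times u$ standard Gaussian matrix with $n\ge u$.

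**(F1)** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The same holds for the lower tail.

**(F2)** $\sqrt n-\sqrt u\le\mathbb E\sigma_{\min}(Z)\le\mathbb E\sigma_{\max}(Z)\le\sqrt n+\sqrt u$ [Davidson and Szarek, 2001].

**(F3)** If $u\ge2$, $n-u\ge4$ and $t\ge1$, then [Halko, Martinsson and Tropp, 2011, Proposition 10.4]
$$\mathbb P\Big(\|Z^+\|\ge\frac{e\sqrt n}{n-u+1}\,t\Big)\le t^{-(n-u+1)}.$$

**(F4)** For independent $g_j\sim N(0,1)$ and weights $a_j\ge0$, we have $|\sum_ja_j(g_j^2-1)|\le2\|a\|\sqrt y+2\|a\|_\infty y$ with probability at least $1-2e^{-y}$ [Laurent and Massart, 2000].

**Lemma A.1 (Many pseudoinverses).** *Let $Z_1,\dots,Z_K$ be standard Gaussian matrices, possibly dependent on one another. Suppose each has $n$ rows and between $2$ and $u$ columns, where $n\ge4u\ge16$. Then*
$$\mathbb E\max_l\|Z_l^+\|^2\le\frac CnK^{2/(n-u)},\qquad
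\mathbb E\max_l\|Z_l^+\|_F^2\le\frac{16u}{n}+\frac Cn\Big(1+\frac{\log K}{n}\Big)K^{2/(n-u)}.$$

*Proof.* Put $\Gamma=\max_l\|Z_l^+\|^2$. Since $n-u\ge3n/4\ge12$, (F3) and a union bound give
$$\mathbb P\big(n\Gamma\ge16yK^{2/(n-u)}\big)\le y^{-(n-u)/2}\le y^{-6},\qquad y\ge1.$$
Hence $(\mathbb E\Gamma^2)^{1/2}\le CK^{2/(n-u)}/n$, which proves the first claim.

Let $f_j(Z)=\min\|ZV\|_F$, where $V$ ranges over matrices with $j$ orthonormal columns. This function is $1$-Lipschitz in the Frobenius norm. Its square is the sum of the $j$ smallest squared singular values, so (F2) gives $\mathbb Ef_j(Z_l)\ge\sqrt{jn}/2$. If $Z_l$ has $j$ singular values below $\sqrt n/4$, then $f_j(Z_l)\le\sqrt{jn}/4$. By (F1), this has probability at most $e^{-jn/32}$.

Let $J$ be the largest number of such singular values in any $Z_l$. Then $\mathbb P(J\ge j)\le Ke^{-jn/32}$, so $(\mathbb EJ^2)^{1/2}\le C(1+n^{-1}\log K)$. Since $\|Z_l^+\|_F^2\le16u/n+J\Gamma$, the second claim follows from the Cauchy–Schwarz inequality. ∎

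**Lemma A.2 (Recovering a partition).** *Let $Q\ge2$ and $b\ge1$. Draw $\ell$ uniformly from the labelings of $Qb$ indices that use each label $1,\dots,Q$ exactly $b$ times. Define $w_c\in\mathbb R^{Qb}$ by $w_{cj}=\theta b^{-1/2}\mathbf 1\{\ell_j=c\}$, where $\theta>0$. Given vectors $\hat w_c$, let $\mathrm{err}$ be the fraction of indices $j$ for which $\arg\max_c\hat w_{cj}\ne\ell_j$. Then*
$$\sum_c\|\hat w_c-w_c\|^2\ge\tfrac12Q\theta^2\,\mathrm{err}. \tag{4}$$
*Suppose further that the $\hat w_c$ are randomized functions of $Z$ and $V_c=Zw_c+\tau g_c$, $c\le Q$. Here $Z\in\mathbb R^{n\times Qb}$ and $g_c\in\mathbb R^n$ are standard Gaussian, independent of one another and of $\ell$. Then*
$$\mathbb E\,\mathrm{err}\ge1-\frac1{\log Q}\Big\{\frac n{2b}\log\Big(1+\frac{\theta^2}{\tau^2}\Big)+2\Big\}. \tag{5}$$

*Proof.* If index $j$ has label $c$ but receives $c'\ne c$, then $\hat w_{c'j}\ge\hat w_{cj}$. Therefore
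$$(\hat w_{cj}-\theta b^{-1/2})^2+\hat w_{c'j}^2\ge\theta^2/(2b),$$
and summing over such $j$ gives (4).

Each of the $Qn$ entries of $V$ has variance $\theta^2+\tau^2$. The Gaussian maximum entropy bound gives
$$I(\ell;Z,V)\le\tfrac12Qn\log(1+\theta^2/\tau^2).$$
The entropy of $\ell$ is $\log\{(Qb)!/(b!)^Q\}\ge Qb(\log Q-1)$. Fano's inequality, applied to each $\ell_j$, bounds its conditional entropy given $(Z,V)$ by $Qb(\log2+\mathbb E\,\mathrm{err}\cdot\log Q)$. These three inequalities give (5). ∎

The next lemma says that a mostly zero variable can imitate a shift once Gaussian noise is added. Matching moments of Gaussian mixtures is a standard device [Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011].

**Lemma A.3 (Sparse imitation of a shift).** *Let $0<\omega\le1$, let $L\ge43$ be an integer, and put $a_0=\omega/(6L^4)$. There are probability measures $\mu_a$ on $[-1,1]$, for $|a|\le a_0$, with $\mu_a(\{0\})=1-\omega$ and the following property. If $z\sim\mu_a$ and $z^0\sim\mu_0$ are independent of $g\sim N(0,1)$, then*
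$$d_{\rm TV}(z+g,\;a+z^0+g)\le2^{-L}.$$

*Proof.* Take $\mu_0=(1-\omega)\delta_0+\omega\,\mathrm{Unif}[-1,1]$. Let $P_j$ be the Legendre polynomials, orthonormal for Lebesgue measure on $[-1,1]$, so that $\|P_j\|_\infty^2=j+\frac12$. Define
$$h_a=\sum_{j=1}^L\mathbb E\{P_j(z^0+a)-P_j(z^0)\}\,P_j.$$
Markov's polynomial inequality gives $\|P_j^{(r)}\|_\infty\le L^{2r}\|P_j\|_\infty$ on $[-1,1]$. Taylor expansion about $z^0$ then yields
$$\|h_a\|_\infty\le(e^{|a|L^2}-1)\sum_{j=1}^L(j+\tfrac12)\le3|a|L^4\le\omega/2.$$
Also $\int h_a=0$. Thus $\mu_a=\mu_0+h_a(t)\,dt$ is a probability measure with the required atom. By construction, $z$ and $a+z^0$ have the same first $L$ moments. Both lie in $[-2,2]$.

Let $\phi$ be the standard normal density. The Hermite polynomials satisfy $\phi(x-t)=\phi(x)\sum_jt^j\mathrm{He}_j(x)/j!$ and $\int|\mathrm{He}_j|\phi\le\sqrt{j!}$. Hence the total variation distance is at most
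$$\sum_{j>L}\frac{2^j}{\sqrt{j!}}\le\sum_{j>L}\Big(\frac{4e}{j}\Big)^{j/2}\le2^{-L}.\qquad∎$$

## Appendix B: Proof of Main Results

There are at most $G^p$ partitions, so the number of patterns is at most
$$G^p\bar G^{sp}\le e^H,\qquad H=2ps\log\bar G.$$
In the two upper bounds, $\mathbf S^*$ denotes a pattern supporting $A$.

### Proof of Theorem 3.1

If $U\supseteq S_i^*$ and $|U|\le2sk$, then $\hat\beta_i(U)-\beta_i$ equals $\mathbf X_U^+e_i$, padded with zeros. Put
$$W^2=\max_{\mathbf S'}\sum_i\|\mathbf X^+_{S_i^*\cup S_i'}e_i\|^2.$$
The choice $\mathbf S'=\mathbf S^*$ is included, so the triangle inequality gives $D(\mathbf S^*)\le2W$. Comparing both $\hat A$ and $A$ with the fits on $\hat S_i\cup S_i^*$ gives
$$\|\hat A-A\|_F\le D(\hat{\mathbf S})+W\le3W. \tag{6}$$

Let $\mathcal U$ be the family of all sets $S_i^*\cup S_i'$ occurring in $W$, and let $K=|\mathcal U|$. Each $S_i'$ arises by choosing $s$ supplied lagged groups, keeping a subset of their members, and adding at most $sm$ coordinates. Thus
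$$K\le p\,\bar G^s\,2^{sk}\Big(\frac{e\bar p}{sm}\Big)^{sm}\le e^{4sk}\Big(\frac{\bar G}{s}\Big)^{sm}.$$
We used $k\ge\log\bar p$ and $(ek/m)^m\le e^k$. For $m=0$, factors with exponent zero are read as $1$. Since $n\ge8sk$, it follows that
$$\frac{\log K}{n}\le\log(e\bar G),\qquad K^{2/(n-2sk)}\le e^{4/3}\Big(\frac{\bar G}{s}\Big)^{2sm/(n-2sk)}. \tag{7}$$

For $U\in\mathcal U$, the matrix $Z_U=\mathbf X_U\Sigma_{UU}^{-1/2}$ is standard Gaussian, and $\mathbf X_U^+=\Sigma_{UU}^{-1/2}Z_U^+$. Conditionally on $\mathbf X$, the variable $W$ is a maximum of at most $e^H$ norms $\|Be\|$. Here $e$ stacks the $e_i$, and each $B$ is block diagonal with
$$\|B\|_F^2\le\kappa p\max_U\|Z_U^+\|_F^2,\qquad\|B\|^2\le\kappa\max_U\|Z_U^+\|^2.$$
By (F1), $W$ exceeds $\max_B\|B\|_F+t\max_B\|B\|$ with conditional probability at most $e^{H-t^2/2}$. Integrating this tail gives
$$\mathbb E(W^2\mid\mathbf X)\le2\kappa p\max_U\|Z_U^+\|_F^2+4\kappa(H+1)\max_U\|Z_U^+\|^2.$$
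Apply Lemma A.1 with $u=2sk$, and use (6) and (7). Dividing by $p$ proves (2). ∎

### Proof of Proposition 3.2

By stationarity, $A\Sigma A'+I=\operatorname{Var}(X^T)\preceq\kappa I$. Hence $\|A\|\le\kappa$, and $A$ is feasible.

Write $\mathbf X=Z\Sigma^{1/2}$ and $\Delta=\Sigma^{1/2}(\tilde A-A)'$. Then $\|\Delta\|\le r:=2\kappa^{3/2}$. Moreover, $\Delta$ lies in one of at most $e^H$ fixed linear spaces $\mathcal L$, each of dimension at most $2psk$. Put $x=2psk+H$.

The least squares inequality bounds $\|Z\Delta\|_F$ by twice the largest norm of a projection of the noise matrix onto a space $Z\mathcal L$. By (F1), $\|Z\Delta\|_F^2\le Cx$ with probability at least $1-e^{-x}$.

Next let $t^2=C_1r^2x/n$, and give each $\mathcal L$ the norm $\max\{\|B\|/r,\|B\|_F/t\}$. Define $q(B)=\|ZB\|_F^2-n\|B\|_F^2$. For fixed $B$ of norm at most $2$, (F4) gives
$$|q(B)|\le8rt\sqrt{ny}+8r^2y$$
with probability at least $1-2e^{-y}$.

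Each unit ball has a $1/4$-net with at most $9^{2psk}$ points. The supremum of the bilinear form of $q$ over the ball is at most twice its maximum over pairs of net points. Polarization and a union bound with $y=Cx$ show that, with probability at least $1-e^{-x}$,
$$|q(B)|\le C(rt\sqrt{nx}+r^2x)\le nt^2/2$$
on all the unit balls, provided $C_1$ is large enough.

If $\|\Delta\|_F\ge t$, apply this to $B=t\Delta/\|\Delta\|_F$ to obtain $\|Z\Delta\|_F^2\ge n\|\Delta\|_F^2/2$. In either case $\|\Delta\|_F^2\le Cr^2x/n$. Finally, $\|\tilde A-A\|_F^2\le\kappa\|\Delta\|_F^2$. ∎

### Proof of Theorem 4.1

In every network below, only $A^{T-1}$ is nonzero, and all edges run from *source* nodes to a disjoint set of *target* nodes. Nodes that are not targets are white noise. Such a model is stable because $A^{T-1}$ is nilpotent.

Targets at times $1,\dots,T-1$ depend on the unobserved sources at times $2-T,\dots,0$. Targets at time $T$ depend on the observed sources at time $1$. In particular, $X^1,\dots,X^{T-1}$ are independent, and $\Sigma\succeq I$.

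**Part (a).** Use the supplied partition, with $\lfloor G/2\rfloor$ target groups and $s$ source groups. Give every source-to-target edge a coefficient $\pm\delta$, where
$$\delta^2=\min\{1/(sk),\,1/(4nT)\}.$$
Even if the unobserved sources are revealed, two models that differ in one sign have Kullback–Leibler divergence $2nT\delta^2\le1/2$. Their total variation distance is therefore at most $1/2$. By Assouad's argument, each of the at least $psk/3$ coefficients contributes at least $\delta^2/4$ to the Bayes squared error. This proves (a).

**The cluster construction.** For (b) and (c) we may assume $m\ge1$. Let $Q=\lfloor G/(3s)\rfloor\ge G/(6s)$. Choose $s'\le s$ and $\theta^2\le1/2$, and put $b=s'm$.

Reserve $Qs$ supplied groups as targets. List their nodes group by group, and assign them cyclically to $Q$ clusters. Each cluster has $sk$ nodes. If $Q\ge k$, members of the same group lie in different clusters.

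Reserve $s'$ further supplied groups as sources for each cluster. Remove $m$ fixed members from each source group, and label these $Qb$ nodes at random as in Lemma A.2. Put the nodes with label $c$ into the vacancies in the source groups of cluster $c$. The resulting partition is admissible. Every target in cluster $c$ receives the coefficient vector $w_c$, which is supported on $s'$ of the new groups.

For $r\le sk$, the estimated rows of the $r$th nodes of the clusters provide estimates of $w_1,\dots,w_Q$. Let $\mathrm{err}_r$ be their labeling error. Since $Qsk/p\ge1/6$, inequality (4) gives
$$\frac1p\|\hat A-A\|_F^2\ge\frac{\theta^2}{12}\cdot\frac1{sk}\sum_{r=1}^{sk}\mathrm{err}_r. \tag{8}$$

Let $Z$ contain the values of the labeled nodes at time $1$. Their unobserved values enter the data only through their products with the $w_c$. Call these products $h_c\in\mathbb R^{n(T-1)}$. The $w_c$ are orthogonal and have norm $\theta$. Hence the $h_c$ are independent $N(0,\theta^2I)$ vectors, independent of $(\ell,Z)$. The targets at times before $T$ thus amount to independent randomization.

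**Part (c).** Take $s'=s$ and $\theta^2=\min\{1/2,\;sm\log Q/(2n)\}$. For an equationwise estimator, $\mathrm{err}_r$ uses one response from each cluster, so (5) applies with $\tau=1$. As $\log Q\ge8$, it gives $\mathbb E\,\mathrm{err}_r\ge1/2$. Now use (8) and $\log Q\ge\frac12\log(G/s)$.

**Part (b), when $v=sk$.** Take $s'=s$ and $\theta^2=1/2$. The mean response of cluster $c$ at time $T$ is $Zw_c+(sk)^{-1/2}g_c$. Deviations from the cluster means are independent of $\ell$, $Z$ and those means. Thus (5) applies to every estimator, with $\tau^2=1/(sk)$.

Here $1+\theta^2/\tau^2\le v$. Also $G/s\ge k^2\ge(\log p)^4$, so $\log Q=(1-o(1))\log(G/s)\to\infty$. By (3), $\mathbb E\,\mathrm{err}_r\ge\varepsilon-o(1)$, and (8) gives the claim. Throughout part (b), $o(1)$ terms are uniform over the permitted parameters as $p\to\infty$.

**Part (b), when $v=k^2(\log p)^{12}<sk$.** We proceed in three steps.

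*Step 1: Adding weak edges.* Keep $\theta^2=1/2$ and set
$$s_0=\lfloor\varepsilon s/2\rfloor,\qquad s'=s-s_0,\qquad M=\lceil2skT\log p\rceil.$$
Condition (3) implies $nT\le M$. For large $p$ we have $16M\le G/3$, because $G\ge sk^2$ and $k\ge(\log p)^2$. We may therefore choose $16M$ additional sources, one from each of $16M$ unused groups.

Apply Lemma A.3 with $\omega=s_0/(32M)$ and $L=\lceil5\log p\rceil$, setting $\mu_a=\mu_0$ for $|a|>a_0$. Put
$$\alpha=\frac{a_0}{\sqrt{8\log p}},\qquad\nu=\frac1{6\sqrt M}.$$
Independently of $\ell$, draw independent vectors $\zeta_c\sim N(0,\alpha^2I_{16M})$. Given these, draw $z_{ij}\sim\mu_{\zeta_{cj}}$ independently for each target $i$ in cluster $c$ and each $j\le16M$. Target $i$ receives the coefficients $\nu z_i$ on the additional sources.

The number of nonzero entries of $z_i$ is binomial with mean $s_0/2$. With probability at least $1-pe^{-s_0/6}=1-o(1)$, all these counts are at most $s_0$. On that event every row uses at most $s$ groups, and
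$$\|\nu z_i\|^2\le\frac{s}{36M}\le\frac1{72k}. \tag{9}$$
The network then belongs to $\mathcal A$. Inequality (8) still holds, and each $\mathrm{err}_r$ lies in $[0,1]$. Therefore
$$R(\hat A)\ge\tfrac1{24}\min_r\mathbb E\,\mathrm{err}_r-o(1). \tag{10}$$

*Step 2: Replacing the weak edges by a common shock.* Let $\Xi\in\mathbb R^{nT\times16M}$ contain the additional sources at times $1,0,\dots,2-T$. By (F1) and (F2), with probability at least $1-2e^{-M/2}$ its singular values lie in $[2\sqrt M,6\sqrt M]$. Condition on such a $\Xi$, so that
$$I/9\preceq\nu^2\Xi\Xi'\preceq I. \tag{11}$$
The $nT$ observations of a target $i$ in cluster $c$ are
$$y_i=\binom{Zw_c}{h_c}+\nu\Xi z_i+\xi_i,\qquad\xi_i\sim N(0,I_{nT}).$$
By (11) we may write $\xi_i=\nu\Xi u_i+\xi_i'$, with independent $u_i\sim N(0,I_{16M})$ and $\xi_i'\sim N(0,I-\nu^2\Xi\Xi')$. The data then depend on $z_i$ and $u_i$ only through $z_i+u_i$.

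Replace each $z_i+u_i$ by $\zeta_c+z_i^0+u_i$, where the $z_i^0$ have independent $\mu_0$ entries and are independent of everything else. All $|\zeta_{cj}|$ are at most $a_0$, except with probability at most $2p^{-2}$. Given such $\zeta$, Lemma A.3 applies to at most $p^2$ independent coordinates. The replacement therefore changes the joint law of $\ell$ and the data by at most
$$p^22^{-L}+2p^{-2}=o(1)$$
in total variation. In the modified experiment,
$$y_i=\binom{Zw_c}{h_c}+\nu\Xi\zeta_c+(\nu\Xi z_i^0+\xi_i). \tag{12}$$

*Step 3: Bounding the information.* By (11), the covariance of $\nu\Xi\zeta_c$ is at least $\tau^2I$, where $\tau=\alpha/3$. Write this vector as a $N(0,\tau^2I)$ vector plus an independent Gaussian remainder. Then all the data in the modified experiment can be generated from $Z$, the vectors $V_c=Zw_c+\tau g_c$, and independent randomness. So (5) applies to it.

The definitions give $1/\omega\le CkT(\log p)/\varepsilon$. Hence, for large $p$,
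$$1+\frac{\theta^2}{\tau^2}\le\frac{CL^8\log p}{\omega^2}\le\frac{CT^2}{\varepsilon^2}\,k^2(\log p)^{11}\le v.$$
Since $b\ge(1-\varepsilon/2)sm$, (3) and (5) yield
$$\mathbb E\,\mathrm{err}_r\ge1-\frac{1-\varepsilon}{1-\varepsilon/2}-o(1)\ge\frac\varepsilon2-o(1).$$
By Step 2 the same bound holds in the original experiment. Now (10) gives $R(\hat A)\ge\varepsilon/48-o(1)\ge\varepsilon/50$.

It remains to check the diagonal group blocks in both cases of (b). A group of non-targets has identity covariance. For large $p$ we have $Q\ge k^2/6\ge k$, so the members of a target group have mutually orthogonal vectors $w_c$. By (9), their covariance has norm at most $1+\frac12+\frac1{72}<2$. ∎

### Proof of Theorem 4.2

(i) Suppose $n\ge CN$ with $C$ large enough. Then $(\bar G/s)^{2sm/(n-2sk)}\le T\sqrt k$. For large $p$, we also have $\log(e\bar G)\le2\sqrt k$ and $\log\bar p\le k$. Theorems 3.1 and 4.1(a) give $R^*\asymp sk/n$.

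Now suppose $n\le cN$. If $N\le3sk$, Theorem 4.1(a) gives a constant lower bound. Otherwise $m\log(G/s)>2k\log k$, which implies
$$G>sk^2,\qquad N\le\frac{3sm\log(G/s)}{2\log k}.$$
Since $v\le k^8$, Theorem 4.1(b) applies with $\varepsilon=1/2$ when $c\le1/12$. The bound $R^*\le1$ completes (i).

(ii) If $n\ge(1+\varepsilon)n_*$, then eventually $n-2sk\ge(1+\varepsilon/2)n_*$. The second term in braces in (2) is at most
$$T\log(e\bar G)\,k^{1/(1+\varepsilon/2)}=o(k).$$
Together with Theorem 4.1(a), this gives $R^*\asymp sk/n\to0$.

For the lower bounds, $n_*/(sk)\to\infty$ implies that $G\ge sk^2$ eventually. We always have $\log v\le(2+o(1))\log k$. If $\log s=o(\log k)$, then $\log v\le(1+o(1))\log k$. Both claims follow from Theorem 4.1(b), with $\varepsilon/2$ in place of $\varepsilon$. ∎
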